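\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Alternating Regret for Three or More Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two players who take turns can keep their regrets at $\order(\log m)$ over $m$ actions, whatever the horizon $T$~\cite{zhang,tao}. This uses only one property of games: a player's loss function does not change while its opponents stand still. We determine what this property gives to $n$ players when the losses are otherwise adversarial.

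For every $n\ge3$, $m\ge2$ and $T\ge(n\log_2m)^3$, we show that the minimax regret is $\Theta(n\log m\log T)$. Thus alternation reduces the dependence on the horizon from $\sqrt T$ to $\log T$ for any number of players, but it removes this dependence only for two. This answers the question of~\cite{zhang} about extending alternation beyond two players. Our optimal algorithm is deterministic and uses a coordinator that chooses the next mover from one number reported by each player. We also obtain regret $\mathrm{poly}(n,\log T)\log m$ with no communication and only private randomness. Both algorithms extend to bounded convex losses in dimension $d$, where the minimax regret lies between $\Omega(nd\log T)$ and $\order(nd\log^2T)$. No continuity in the opponents' actions is assumed.

In the upper bounds, the players make moves of geometrically increasing size until the gain of the last mover pays for the losses of all the others. In the lower bound, the environment answers each move through the inverse of $s\mapsto s\log(s/\varepsilon)$, which cancels the mover's gain up to a term of order $1/\log T$.
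\end{abstract}

\section{Introduction}\label{sec:intro}

Letting players update in turns is a standard way to speed up learning in games~\cite{tammelin,wibisono}. Alternating regret~\cite{cevher,hait} describes its benefit in adversarial terms. When two players alternate, each loss function meets two consecutive actions of its owner, and the second action is chosen after the loss is known. Nothing else is assumed about the losses. Zhang~\cite{zhang} and Tao and Zheng~\cite{tao} showed that the optimal alternating regret is $\Theta(\log m)$ for $m$ experts and $\Theta(d\log(1+T/d))$ for online convex optimization (OCO) in dimension $d$. Unlike guarantees based on optimism, these bounds do not require a small move of the opponent to cause a small change in the loss.

The extension to more than two players is left open in~\cite{zhang}, and the obvious attempt fails. Suppose that $n\ge3$ players change their actions in cyclic order. A player then holds each action for $n$ rounds and knows only the first of the $n$ losses. The adversary can use the second loss to cancel the first and make the last one pure noise. This forces regret $\Omega(\sqrt{T/n})$. A player could protect itself by moving in every other round, but three players cannot all do so. This leads to the following question:

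\begin{center}
\emph{How small a regret can $n$ players guarantee if all they know is that\\ a player's loss stays fixed while the other players stand still?}
\end{center}

\paragraph{Contributions.}
We call an environment with this property \emph{consistent}. Every repeated game is a consistent environment. For two players the resulting minimax regret is $\Theta(\log m)$, the rate of alternating regret (Proposition~\ref{prop:two}). We determine it for all other $n$.

\begin{theorem}[Informal]
For $n\ge3$ players with $m\ge2$ experts each and $T\ge(n\log_2m)^3$, the minimax regret in consistent environments is $\Theta(n\log m\log T)$. Players who see only their own losses and never communicate can achieve $\mathrm{poly}(n,\log T)\log m$.
\end{theorem}

In more detail, we prove the following.

\begin{itemize}
\item Section~\ref{sec:lower} proves the lower bound. It applies to every order of moves, to simultaneous moves, and to players who share all their information. In particular, three players with two actions each already suffer regret $\Omega(\log T)$.

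\item Section~\ref{sec:upper} gives a matching deterministic algorithm. The order of moves depends on the observed losses. The analysis controls a sum of potentials over the players, although an individual potential may increase. For OCO the same algorithm has regret $\order(nd\log^2T)$, within a factor $\log T$ of our lower bound.

\item Section~\ref{sec:uncoupled} removes the coordinator. The size of a move determines the time at which it may be made, and randomness resolves conflicts. This gives uncoupled dynamics that converge to coarse correlated equilibrium at rate $\mathrm{polylog}(T)/T$ even if each loss depends discontinuously on the other players' strategies.
\end{itemize}

\subsection{Related Works}

\paragraph{Alternating regret.}
The notion originates in~\cite{wibisono} and was studied against adversarial losses in~\cite{cevher,hait}, which obtained $\widetilde\order(T^{1/3})$ for experts and OCO. The optimal rates are due to~\cite{zhang,tao}, the works closest to ours. Their algorithms multiply exponential weights by a correction that contains the centered previous loss. We borrow this correction and call it a tilt. Our rules for the order and the size of the tilts, and our lower bound, have no counterpart there. Nan and Kroer~\cite{nan} prove logarithmic regret for unmodified alternating mirror descent in bilinear zero-sum games. All of these results concern two players.

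\paragraph{Fast convergence in multiplayer games.}
Optimistic algorithms have small regret in normal-form and smooth convex games~\cite{syrgkanis,dfg,farina}, and constant regret is now known in normal-form games~\cite{liu,abbadi,soleymani}. These analyses use multilinearity or smoothness in the opponents' strategies and do not apply to consistent environments. There we know of no earlier bound for $n\ge3$ below the $\order(\sqrt{T\log m})$ of Hedge. Dagan et al.~\cite{dagan} find a difference between two and three players for one algorithm, Optimistic Hedge, in fixed normal-form games. Our separation holds for all algorithms, in the adversarial model. Ellipsoid methods solve related equilibrium problems without smoothness~\cite{evi}, but they need central access to a fixed instance and depend polynomially on the dimension.

\paragraph{Related techniques.}
Our algorithms run in phases that each approximate an implicit update, an idea familiar from Mirror-Prox~\cite{nemirovski} and Clairvoyant MWU~\cite{clairvoyant}. The inner loops of those methods are contractions, a property that is unavailable here. We sum nonnegative potentials so that one player's negative regret cannot hide another's positive regret. The lifting of~\cite{farina} serves the same purpose.

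\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$, and $\Delta_m$ is the probability simplex. Logarithms are natural unless a base is shown. For a profile $x$, the actions of the players other than $i$ are denoted by $x_{-i}$. Asymptotic notation hides only universal constants, which we have not optimized.

\paragraph{Problem setting.}
There are $n\ge2$ players, a convex action set $\cX$, and a known horizon $T\ge3$. In round $t$ the players choose $x_{1,t},\dots,x_{n,t}\in\cX$. The environment sees all actions so far, including these, and chooses losses $f_{1,t},\dots,f_{n,t}:\cX\to[0,1]$. Player $i$ observes the function $f_{i,t}$. The environment is \emph{consistent} if, for all $i$ and all $t\ge2$,
\begin{equation}\label{eq:consistent}
x_{-i,t}=x_{-i,t-1}\quad\Longrightarrow\quad f_{i,t}=f_{i,t-1}.
\end{equation}
The regret of player $i$ after $t$ rounds and the overall regret are
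\[
\Reg_{i,t}=\sup_{u\in\cX}\sum_{\tau=1}^t\bigl(f_{i,\tau}(x_{i,\tau})-f_{i,\tau}(u)\bigr),
\qquad
\Reg_T=\max_{i\in[n],\,t\le T}\Reg_{i,t}.
\]

\paragraph{Experts and OCO.}
We treat two settings together. Each has a prior $\pi$ on $\cX$ and a size parameter $D$.
\begin{itemize}
\item In the \emph{expert problem}, $\cX=\Delta_m$ with $m\ge2$, the losses are linear, $\pi$ is uniform on the vertices, and $D=\log m$.
\item In \emph{OCO}, $\cX$ is a $d$-dimensional compact convex set, the losses are convex, $\pi$ is uniform on $\cX$, and $D=d\log T$.
\end{itemize}
For the expert problem, $\Val(n,m,T)$ is the infimum, over all joint and possibly randomized strategies of the players, of the supremum of $\E[\Reg_T]$ over consistent environments. We call it the $n$-player minimax alternating regret. The next proposition connects it to the usual notion.

\begin{proposition}\label{prop:two}
For $T\ge\log_2m$, we have $\Val(2,m,T)=\Theta(\log m)$.
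\end{proposition}

\begin{proof}
Zhang~\cite{zhang} gives an algorithm that chooses $p_s\in\Delta_m$ from $\ell_1,\dots,\ell_{s-1}\in[-1,1]^m$ and satisfies $\sum_{s\le S}\ip{p_s+p_{s+1}-2u}{\ell_s}\le10\log m$ for all $S$, all $u\in\Delta_m$ and all loss sequences. Let the players run it, one moving in odd rounds and the other in even rounds. By \eqref{eq:consistent}, each loss meets two consecutive actions of its owner, except possibly in the first and last rounds. Hence $\Reg_T\le10\log m+2$.

For the lower bound we adapt the halving argument of~\cite{zhang}. Each player starts with $2^d$ surviving experts, where $d=\lfloor\log_2m\rfloor$. Whenever its loss may change, remove the half of its survivors that carries more mass, and give loss $0$ to the survivors and $1$ to all other experts. In each of the first $d$ rounds some player loses at least $1/2$, and both players have an expert with no loss. Thus $\Reg_T\ge d/4$.
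\end{proof}

\section{Alternating Regret with Three or More Players}\label{sec:main}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. For all $n\ge3$, $m\ge2$ and $T\ge(n\log_2m)^3$, some deterministic consistent environment for the expert problem forces
\[
\Reg_T\ge c\,n\log m\log T
\]
on every sequence of actions. For OCO on $[-1,1]^d$ with $T\ge(nd)^3$, the same holds with the bound $c\,nd\log T$.
\end{theorem}

The environment compares each action with a reference point that follows gradient descent with step size $\eta$. The reference point pays regret of order $\eta s^2$ for a loss of slope $s$, and of order $1/\eta$ for every coordinate along which it travels a constant distance. It is therefore enough to prevent the players from beating their reference points in total.

A player who moves alone can beat its reference point, because its loss is frozen. If it moves to distance $a$ and its slope is $\psi(b)$, it gains $a\psi(b)$. Here $b$ is the total distance of the other players from their reference points. The environment gives those players slope $\psi(a)$, which costs them $b\psi(a)$. A linear $\psi$ would balance the two amounts, but it vanishes at $0$ and lets the players end the process. We use a function with $\psi(0)>0$ whose imbalance is only $\order(\psi(a)^2/\log T)$. The reference points cover this imbalance when $\eta$ is of order $1/(n\log T)$.

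\begin{proof}
For the expert problem, let $d=\lfloor\log_2m\rfloor$, map the experts onto $\{-1,1\}^d$, and represent a mixed action by its mean in $[-1,1]^d$. In both settings we use losses $x\mapsto\ip{\ell}{x}$ with $\|\ell\|_1\le65$. Rescaling them to $[0,1]$ divides the regret by $130$. Set
\[
\varepsilon=T^{-1/12},\qquad
\kappa=\frac{21}{\log T},\qquad
N=\Bigl\lfloor\frac{2n}{3}\Bigr\rfloor\ge\max\Bigl\{2,\frac n2\Bigr\},\qquad
\eta=\frac{30\kappa}{N}.
\]
We may assume $\eta\le15/16$. Otherwise $T$, $n$ and $d$ are bounded by universal constants, and it suffices to force regret $1/2$ in the first round.

Let $\psi:[0,\infty)\to[\varepsilon,\infty)$ be the inverse of the increasing function $s\mapsto\kappa s\log(s/\varepsilon)$. Then $\psi(0)=\varepsilon$ and $\psi(7/4)=1$. Since $\log z\le z/2$ for $z>0$, all $a,b\ge0$ satisfy
\begin{equation}\label{eq:psi}
a\psi(b)-b\psi(a)=\kappa\,\psi(a)\psi(b)\log\frac{\psi(a)}{\psi(b)}\le\frac\kappa2\,\psi(a)^2.
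\end{equation}

\paragraph{The environment.}
The coordinates of each player are used in order. One is \emph{active}, the earlier ones are \emph{retired}, and the later ones have received no loss. A player whose $d$ coordinates are all retired is \emph{exhausted}. For a given player and coordinate, let $G$ be the sum of the past loss coefficients and let $x$ be the current action in that coordinate. The \emph{reference point} $u$ is $-\eta G$ clipped to $[-1,1]$ if the coordinate is active, and $-\sgn G$ if it is retired. The \emph{offset} is $x-u$. We write $y_j$ and $g_j$ for the offset and the current loss coefficient of the active coordinate of player $j$. Both are zero if $j$ is exhausted.

A \emph{block} is a maximal interval of rounds with the same profile. Losses are chosen at the start of a block and kept throughout it. If exactly one player $i$ has changed its action, call $i$ \emph{frozen}, keep its loss, and put $a=(-\sgn(g_i)\,y_i)_+$. Otherwise, and in the first block, nobody is frozen and $a=0$. Let $s=\psi(a)$. For each player $j$ that is not frozen, do the following.
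\begin{enumerate}
\item If $j$ is not exhausted, let $\sigma$ be the sign of $y_j$, with $\sigma=1$ when $y_j=0$. If its active coordinate has $\sigma\eta G\notin[-\frac34,\frac1{16}]$, retire that coordinate. Activate the next one, if there is one, and recompute $y_j$ and $\sigma$.
\item If $j$ is still not exhausted, set $g_j=\sigma s$.
\item If some retired coordinate of $j$ has an offset of absolute value at least $1/32$, give one such coordinate the coefficient $64\sgn G$. All remaining coefficients are zero.
\end{enumerate}
This environment is consistent. When $g_j$ is assigned, the active coordinate satisfies $\sigma u=-\sigma\eta G\in[-\frac1{16},\frac34]$, and $\sigma u$ can only decrease while $g_j$ is kept. Therefore $a\le7/4$ and $s\in[\varepsilon,1]$ in every block, so $\|\ell\|_1\le65$.

\paragraph{The potential.}
Let $\omega(G)=\eta G^2/2$ for $|G|\le1/\eta$, and $\omega(G)=|G|-1/(2\eta)$ otherwise. Define
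\[
Z=(\text{total loss of all players so far})+\sum_{\text{retired coordinates}}|G|+\sum_{\text{active coordinates}}\omega(G).
\]
Since $\omega(G)\le|G|$, the sum of the players' regrets is at least $Z$.

Let $b_j=|y_j|+2$ if $j$ has a retired coordinate with absolute offset at least $1/32$, and $b_j=|y_j|$ otherwise. The \emph{shortfall} of player $j$ is the least $\Delta\ge0$ such that
\[
|g_j|\le\psi\Bigl(\Delta+\sum_{l\ne j}b_l\Bigr).
\]
Every shortfall is at most $7/4$. Fix a block. Let $\Delta_-$ be the largest shortfall at the end of the previous block, or zero for the first block. Let $\Delta_0$ be the shortfall of the frozen player just after the retirements, or zero if nobody is frozen. Let $\Delta_+$ be the largest shortfall at the end of the block. Put
\[
\chi=\frac{15}{28N\eta}\le\frac{15}{56\eta}<\frac1{2\eta}.
\]
We follow $Z-\chi\Delta^2$ as $\Delta$ runs through $\Delta_-,\Delta_0,\Delta_+$.

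\paragraph{Retirements.}
Retiring a coordinate increases $Z$ by $|G|-\omega(G)=(v-v^2/2)/\eta$, where $v=\min\{\eta|G|,1\}$. There are two cases.
\begin{itemize}
\item If $\sigma\eta G<-3/4$, then $Z$ increases by at least $15/(32\eta)$. The old offset satisfies $|y_j|=\sigma x-\sigma u<1/4$, so $b_j$ drops by at most $1/4$.
\item If $\sigma\eta G>1/16$, then $Z$ increases by at least $31/(512\eta)$. The retired coordinate has absolute offset $\sigma x+1$, which is at least the old $|y_j|$. So either $b_j$ drops by at most $1/32$, or $b_j\ge2$ afterwards, in which case $\Delta_0=0$.
\end{itemize}
The frozen player's own move does not affect its shortfall. Hence $\Delta_0$ exceeds $\Delta_-$ by at most $1/4$ for each retirement of the first kind plus $1/32$ for each of the second kind. Moreover,
\[
\chi(\Delta_0^2-\Delta_-^2)\le\tfrac72\chi(\Delta_0-\Delta_-)_+\le\frac{15}{16\eta}(\Delta_0-\Delta_-)_+.
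\]
The two kinds therefore cost at most $15/(64\eta)$ and $15/(512\eta)$, respectively. Altogether, $Z-\chi\Delta^2$ increases by at least $1/(32\eta)$ per retirement.

\paragraph{The rounds of a block.}
Suppose that fewer than $nd/3$ coordinates have been retired. Then fewer than $n/3$ players are exhausted, so at least $N$ players are neither exhausted nor frozen. Let the block have $\tau\ge1$ rounds, and interpolate all cumulative losses linearly in a time variable $\rho\in[0,\tau]$. On active coordinates $\omega'(G)=-u$, and on retired coordinates $G$ keeps its sign. So $dZ/d\rho$ is the sum, over all coordinates, of the loss coefficient times the offset. Every retired coordinate contributes a nonnegative amount.

Consider a player that is neither frozen nor exhausted. Its value $\sigma u$ starts at or above $-1/16$ and decreases at speed $\eta s$ until it reaches $-1$. By time $\rho$, its $|y_j|$ has therefore grown by at least
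\[
E(\rho)=\min\{\rho\eta s,\ 15/16\}.
\]
A coordinate selected in step 3 contributes at least $64/32\ge2s$. Let $H$ be the sum of $b_j$ over the players that are not frozen, at $\rho=0$. Together these players contribute at least $sH+NsE(\rho)$.

Let $z(\rho)$ be the distance travelled by the active reference point of the frozen player $i$. This player contributes at least $-a|g_i|+|g_i|z(\rho)$. By \eqref{eq:psi},
\[
a|g_i|\le a\psi(H+\Delta_0)\le(H+\Delta_0)s+\frac\kappa2s^2.
\]
Taking $g_i=z=0$ if nobody is frozen or the frozen player is exhausted, we obtain in all cases
\begin{equation}\label{eq:rate}
\frac{dZ}{d\rho}\ \ge\
\Bigl[\frac N{15}sE(\rho)-\frac\kappa2s^2\Bigr]
+s\Bigl[\frac{14N}{15}E(\rho)-\Delta_0\Bigr]
+|g_i|z(\rho).
\end{equation}
We integrate the three terms over $[0,\tau]$.
\begin{itemize}
\item Since $\eta s\le15/16$ and $E$ is nondecreasing, $\int_0^\tau E\ge\tau\eta s/2$. By the choice of $\eta$, the first term gives at least $\kappa s^2\tau/2\ge\kappa\varepsilon^2\tau/2$.
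\item Let $\Delta(\rho)=(\Delta_0-\frac{14}{15}N\rho\eta s)_+$. Since $\frac{14N}{15}\cdot\frac{15}{16}\ge\frac74\ge\Delta_0$, the second term is at least $-s\Delta(\rho)$. Its integral is at least $\chi(\Delta(\tau)^2-\Delta_0^2)$.
\item Since $0\le z'\le\eta|g_i|$, the third term gives at least $z(\tau)^2/(2\eta)\ge\chi z(\tau)^2$.
\end{itemize}
At the end of the block, the frozen player has shortfall at most $(\Delta_0-NE(\tau))_+\le\Delta(\tau)$. Every other player has $|g_j|\le\psi(a)$, and $b_i\ge a-z(\tau)$ if a player $i$ is frozen. Its shortfall is therefore at most $z(\tau)$. Thus $\Delta_+^2\le\Delta(\tau)^2+z(\tau)^2$, and $Z-\chi\Delta^2$ increases by at least $\kappa\varepsilon^2\tau/2$ during the block.

\paragraph{Conclusion.}
Initially $Z-\chi\Delta^2=0$. Either the number of retirements reaches $nd/3$ at the start of some block, or the last estimate applies to all $T$ rounds. Hence, for some $t\le T$,
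\[
\sum_{i=1}^n\Reg_{i,t}\ge\min\Bigl\{\frac{nd}{96\eta},\ \frac{\kappa T^{5/6}}2\Bigr\}.
\]
Both terms are $\Omega(n^2d\log T)$, because $1/\eta\ge n\log T/1260$ and $T^{5/6}\ge(nd)^2T^{1/6}\ge(nd)^2\log^2T/72$. Dividing by $n$ proves the theorem.
\end{proof}

The third player enters through $N\ge2$. With a single bystander, the growth of its offset would be used up in repairing the shortfall, and nothing would be left to pay for the term $\kappa s^2/2$ in \eqref{eq:rate}.

\begin{remark}
If $nd\ge400$, the bound also holds at the final time $t=T$. Once $nd/3$ coordinates are retired, set every loss to zero as soon as \eqref{eq:consistent} permits. Only the frozen player can then decrease $Z$, and by at most $(7/4)^2/(2\eta)<2/\eta$ in total. Like the lower bounds of~\cite{zhang,tao}, Theorem~\ref{thm:lower} concerns adversarial losses. It does not say that a single fixed game forces this regret.
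\end{remark}

\subsection{Upper Bound}\label{sec:upper}

\paragraph{Tilted exponential weights.}
In both of our algorithms, player $i$ keeps a distribution $p_{i,t}$ on $\cX$ and plays its mean. For a learning rate $\eta$, define
\[
R_i(u)=\sum_t\bigl(\E_{p_{i,t}}[f_{i,t}]-f_{i,t}(u)\bigr),
\qquad
\Phi_i=\int e^{\eta R_i}\,d\pi,
\]
where the sum runs over the rounds played so far. Initially $\Phi_i=1$.

\begin{lemma}\label{lem:comparator}
After any round $t\le T$, we have $\Reg_{i,t}\le(D+\log\Phi_i)/\eta+1$.
\end{lemma}

Time is divided into phases. At the start of a phase, player $i$ chooses a multiplier $\alpha_i>0$ and fixes the measure $d\mu_i=\alpha_ie^{\eta R_i}d\pi$, its mass $\lambda_i=\alpha_i\Phi_i$, and the distribution $q_i=\mu_i/\lambda_i$. For functions $f,h$ on $\cX$, put
\[
\widetilde f=f-\E_{q_i}[f],\qquad
\ip hf_i=\int\widetilde h\,\widetilde f\,d\mu_i,\qquad
\|f\|_i^2=\ip ff_i.
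\]
Every loss satisfies $|\widetilde f|\le1$ and $\|f\|_i^2\le\lambda_i/4$. A \emph{tilt} is a function $h$ with $\E_{q_i}[h]=0$ and $|h|\le1$. A player with tilt $h$ uses the distribution $(1-h)q_i$. Within a phase, its action changes only when its tilt does.

\begin{lemma}\label{lem:phase}
Consider a phase of at most $1/\eta$ rounds in which player $i$ uses tilts $h_{i,t}$. Let $\Phi_i'$ be its potential at the end of the phase, and put $X_i=\alpha_i(\Phi_i'-\Phi_i)$ and $S_i=\sum_t\|f_{i,t}\|_i$, with sums over the phase. Then
\[
X_i\le-\eta\sum_t\ip{h_{i,t}}{f_{i,t}}_i+2\eta^2S_i^2,
\qquad
X_i^2\le8\eta^2\lambda_iS_i^2.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:upper}. We call $-\sum_i\ip{h_{i,t}}{f_{i,t}}_i$ the \emph{cost} of round $t$. We want the total cost of a phase to be negative enough to cancel the second-order terms of all the players.

\paragraph{Intuition for the order of moves.}
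Suppose that a player whose loss has norm $r_k$ moves alone and takes its centered loss as its tilt. By \eqref{eq:consistent} it gains $r_k^2$. The previous mover still has a tilt of norm $r_{k-1}$. If that player's loss now has norm $r_{k+1}$, it may lose $r_{k-1}r_{k+1}$. Ignoring older tilts, the cost is negative unless $r_{k+1}/r_k\ge r_k/r_{k-1}$. In the latter case we let the exposed player move next. The norms are bounded, so geometric growth can last only $L=\order(\log(nT))$ steps. At some step the ratio must drop by $1/L$, and then the players have a net gain of order $r_k^2/L$. This supports a learning rate of order $1/(nL)$.

With three or more players the older tilts cannot be ignored, since they could reduce the ratio by a constant at every step. The denominators $\varphi_j$ in Algorithm~\ref{alg:greedy} are chosen to absorb them.

\begin{algorithm}[ht]
\caption{One phase of Escalating AltHedge}\label{alg:greedy}
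\DontPrintSemicolon
\KwIn{$L=\lceil\log(2nT)\rceil$ and $\eta=1/(50000\,nL)$}
Each player $i$ sets $\alpha_i=(2-\Phi_i)^{-2}$ and $h_i=0$.\;
Play one round (step $0$). Each player $j$ reports the norm $s_j=\|f_j\|_j$ of its loss.\;
If $\max_js_j<1/\sqrt T$, end the phase. Otherwise choose $i_1\in\arg\max_js_j$ and set $\Lambda_0=6$.\;
\For{$k=1,2,\dots$}{
Player $i_k$ sets $h_{i_k}$ to its latest centered loss. Let $r_k=\|h_{i_k}\|_{i_k}$.\;
Play one round (step $k$). Each player $j$ reports the norm $s_j$ of its loss.\;
For $j\ne i_k$ let $\varphi_j=r_k+2\sum_{l\notin\{j,i_k\}}\|h_l\|_l$, and set $\Lambda_k=\max_{j\ne i_k}s_j/\varphi_j$.\;
If $\Lambda_k\le\min_{l<k}\Lambda_l-1/L$, end the phase. Otherwise let $i_{k+1}$ attain the maximum.\;
}
\end{algorithm}

The coordinator needs only the reported numbers, since the norm of each tilt is an earlier report. The next lemma is the main step of the analysis.

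\begin{lemma}\label{lem:greedy}
Suppose that all loss norms in a phase are at most $2n$ and that the phase does not end at step $0$. Then it ends at some step $M\le L$. Its total cost is at most $-r_M^2/(6L)$, and $S_i\le11r_M$ for every $i$.
\end{lemma}

\begin{proof}
We omit the subscripts on norms. Let $\varphi^{(k)}$ be the value of $\varphi_{i_{k+1}}$ at step $k$, and let $\varphi^{(0)}=r_1/6$. Then $r_{k+1}=\Lambda_k\varphi^{(k)}$. If the phase continues after a step $k\in[L]$, induction gives $\Lambda_k>6-k/L\ge5$, and so $r_{k+1}\ge5r_k$. Continuing after step $L$ would give $r_{L+1}\ge5^L/\sqrt T>2n$. Hence $M\le L$. At step $k$, the tilts other than that of $i_k$ have total norm at most $\sum_{l<k}r_l\le r_k/4$. In particular, $r_k\le\varphi_j\le\frac32r_k$.

Let $Y_k$ be the cost of step $k$, so that $Y_0=0$, and let $P_k=r_k\varphi^{(k-1)}=r_k^2/\Lambda_{k-1}$. We claim that
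\begin{equation}\label{eq:telescope}
Y_k\le P_k(\Lambda_k-\Lambda_{k-1})\qquad(1\le k\le M).
\end{equation}
By \eqref{eq:consistent}, the loss of $i_k$ is unchanged, so this player contributes $-r_k^2=-P_k\Lambda_{k-1}$. By Cauchy--Schwarz, the others contribute at most $\Lambda_k\sum_{j\ne i_k}\|h_j\|\varphi_j$. This is zero for $k=1$. For $k\ge2$, put $W=\sum_{l\notin\{i_k,i_{k-1}\}}\|h_l\|$ and $H=r_{k-1}+W\le r_k/4$. Then $\varphi^{(k-1)}=H+W$, and
\begin{align*}
\sum_{j\ne i_k}\|h_j\|\varphi_j
&=r_kH+2\Bigl(H^2-\sum_{j\ne i_k}\|h_j\|^2\Bigr)
\le r_kH+2(H^2-r_{k-1}^2)\\
&\le r_kH+4HW\le r_k(H+W)=P_k.
\end{align*}
This proves \eqref{eq:telescope}.

Set $P_0=0$. We have $P_k\ge2P_{k-1}$, because $P_k\ge r_kr_{k-1}\ge5r_{k-1}^2$ and $P_{k-1}\le r_{k-1}^2/5$ for $k\ge2$. Let $\xi_k=\Lambda_k-\min_{l<M}\Lambda_l$. Then $\xi_k\ge0$ for $k<M$, $\xi_M\le-1/L$, and $\Lambda_{M-1}\le6+\xi_{M-1}$. Summation by parts gives
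\begin{align*}
\sum_{k=1}^MY_k
&\le P_M\xi_M-\sum_{k=0}^{M-1}(P_{k+1}-P_k)\xi_k
\le-P_M\Bigl(\frac1L+\frac{\xi_{M-1}}2\Bigr)
\le-\frac{P_M\Lambda_{M-1}}{6L}=-\frac{r_M^2}{6L}.
\end{align*}
Finally, every loss norm at a step $k<M$ is at most $\frac32r_{k+1}$. At step $M$ it is at most $9r_M$, since $\Lambda_M\le6$. Thus $S_i\le(\frac32\cdot\frac54+9)r_M\le11r_M$.
\end{proof}

\paragraph{Regret guarantee.}
The multipliers $\alpha_i$ are the derivatives of a barrier that keeps every $\Phi_i$ below $2$.

\begin{theorem}\label{thm:upper}
In every consistent environment, repeating Algorithm~\ref{alg:greedy} guarantees $\Reg_T=\order(nD\log T)$. This is $\order(n\log m\log T)$ for the expert problem and $\order(nd\log^2T)$ for OCO.
\end{theorem}

\begin{proof}
We may assume $T\ge n$, since the regret is at most $T$. Then $L=\order(\log T)$. Let $F_i=1/(2-\Phi_i)$ and $\Psi=\sum_iF_i$. We show by induction that after $j$ complete phases, $\Phi_i<2$ for all $i$ and $\Psi\le n+j/T\le2n$.

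Assume this at the start of a phase. Then $\lambda_i\le2F_i^2$, so every loss norm of player $i$ is at most $F_i\le2n$. By Lemma~\ref{lem:greedy} the phase has at most $2L$ rounds. Hence $|\Phi_i'-\Phi_i|\le8\eta L$ and $F_i|\Phi_i'-\Phi_i|\le1/2$, which gives $\Phi_i'<2$. Since $X_i=F_i^2(\Phi_i'-\Phi_i)$, Lemma~\ref{lem:phase} yields
\[
F_i'-F_i=X_i+\frac{X_i^2/F_i}{1-F_i(\Phi_i'-\Phi_i)}\le X_i+32\eta^2F_iS_i^2.
\]
Summing over the players and using Lemma~\ref{lem:phase} again,
\[
\Psi'-\Psi\le\eta\cdot(\text{total cost of the phase})+66\,n\eta^2\max_iS_i^2.
\]
If the phase ends at step $0$, the right-hand side is at most $66n\eta^2/T\le1/T$. Otherwise Lemma~\ref{lem:greedy} bounds it by $\eta r_M^2\bigl(7986\,n\eta-\frac1{6L}\bigr)\le0$. This completes the induction.

By Lemma~\ref{lem:comparator}, every regret is at most $(D+\log2)/\eta+1$ at the end of a phase. An unfinished phase adds at most $2L$.
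\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give our main result.

\begin{corollary}\label{cor:minimax}
For all $n\ge3$, $m\ge2$ and $T\ge(n\log_2m)^3$, we have $\Val(n,m,T)=\Theta(n\log m\log T)$.
\end{corollary}

\section{Alternating Regret without Communication}\label{sec:uncoupled}

We now assume that each player knows $n$, $T$ and its own index, and observes nothing but its own losses. In particular, it does not see the other players' actions. We consider two cases. In the first, the players share a random seed. In the second, they have only private coins. In both, the environment learns about the random draws only through the actions.

\subsection{Upper Bound: a Randomized Escalation Algorithm}

\paragraph{Algorithm walkthrough.}
A clock replaces the coordinator: small moves are allowed early in a phase, and large moves later. Fix a failure probability $\delta\in(0,1)$ and let $L=\lceil\log(T/\delta)\rceil$. For a parameter $K\ge2$, define
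\[
\theta_k=\frac{K^{k-1}}{\sqrt T},\qquad r_k=\frac{L+k}{2L}\,\theta_k.
\]
A loss has \emph{level} $k\ge1$ if its norm lies in $[\theta_k,\theta_{k+1})$, and level $0$ if its norm is below $\theta_1$. A phase has $B$ rounds: one initial round, then $L$ \emph{windows}, and then at least $B/2$ rounds in which nobody moves.

\begin{algorithm}[ht]
\caption{One phase of Randomized Escalating AltHedge for player $i$}\label{alg:random}
\DontPrintSemicolon
Set $\alpha_i=1/n$ and $h_i=0$, and play the initial round.\;
\For{$k=1,\dots,L$}{
Play the rounds of window $k$. On receiving a turn, let $f$ be the loss of the preceding round. If $f$ has level $k$, \emph{move} by setting $h_i=r_k\widetilde f/\|f\|_i$.\;
}
Keep $h_i$ until the phase has lasted $B$ rounds.\;
\end{algorithm}

Each move produces a valid tilt, because $r_k\le\theta_k\le\|f\|_i$. Put $A=80L$. Turns are assigned as follows.
\begin{itemize}
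\item \emph{Shared seed.} A window is one round. Its turn goes to each player with probability $p=1/(2n)$, and to nobody with probability $1/2$, independently across windows. We use
\[
B=4L,\qquad K=20L\sqrt n,\qquad\beta=1/(20nK^2L).
\]
\item \emph{Private coins.} A window has $n$ rounds, and player $i$ tosses a coin to decide whether it takes a turn in the $i$-th of them. The player is \emph{displaced} in window $k$ if it moved in window $k-1$ and its loss in the last round of that window had level at least $k$. The coin has bias $p'=A/K$ for a displaced player and $p=A/K^2$ otherwise. We use
\[
B=4nL,\qquad K=15(nA)^6,\qquad\beta=1/(2K^3).
\]
\end{itemize}
In both cases $\eta=\beta/(2B)$. After the initial round, at most one player changes its action in any round of the phase.

\begin{theorem}\label{thm:uncoupled}
Suppose that all players repeat Algorithm~\ref{alg:random} in a consistent environment. With probability at least $1-\delta$,
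\[
\Reg_T=
\begin{cases}
\order\bigl(n^2L^4\,(D+\log(n/\delta))\bigr)&\text{with a shared seed},\\[1mm]
\order\bigl((nL)^{19}(D+\log(n/\delta))\bigr)&\text{with private coins}.
\end{cases}
\]
\end{theorem}

A repeated game is a consistent environment. By definition, the uniform distribution over its $T$ played profiles is a $(\Reg_T/T)$-approximate coarse correlated equilibrium. This gives the following extension of the two-player corollaries of~\cite{zhang,tao}.

\begin{corollary}\label{cor:games}
Consider an $n$-player game with losses in $[0,1]$. Suppose that each loss is linear in its owner's strategy in $\Delta_m$ and depends arbitrarily on the other players' strategies. Under Algorithm~\ref{alg:greedy}, the empirical distribution of play is an $\order(n\log m\log T/T)$-approximate coarse correlated equilibrium. Under Algorithm~\ref{alg:random}, the error is at most $\mathrm{poly}(n,\log(T/\delta))\log m/T$ with probability at least $1-\delta$. If each loss is instead convex in a $d$-dimensional own action, both bounds hold with $d\log T$ in place of $\log m$.
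\end{corollary}

\subsection{Proof of Theorem~\ref{thm:uncoupled}}

The following lemma takes the place of Lemma~\ref{lem:greedy}.

\begin{lemma}\label{lem:random}
Condition on the history before a phase of Algorithm~\ref{alg:random}, and suppose that $\lambda_i/4<\theta_{L+1}^2$ for all $i$. Then
\[
\E\Bigl[\sum_t\sum_{i=1}^n\bigl(-\ip{h_{i,t}}{f_{i,t}}_i+\beta\|f_{i,t}\|_i^2\bigr)\Bigr]\le\frac{Bn\beta}T,
\]
where $t$ runs over the rounds of the phase.
\end{lemma}

The proof is in Appendix~\ref{app:random}. A player whose level exceeds the window of the last move still has a chance to move, and its expected gain pays for its present cost. All other players are paid for by the gain of the last mover. This accounting can fail when two players move in the same window. The two coin biases make such collisions rare while still allowing a displaced player to recover.

\begin{proof}[Proof of Theorem~\ref{thm:uncoupled}]
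Let $\bar\Phi=\frac1n\sum_i\Phi_i$, which is initially $1$. Suppose that $\bar\Phi\le2/\delta$ at the start of a phase. Then $\lambda_i/4\le1/(2\delta)<K^{2L}/T=\theta_{L+1}^2$. Cauchy--Schwarz gives $2\eta^2S_i^2\le\eta\beta\sum_t\|f_{i,t}\|_i^2$. By Lemmas~\ref{lem:phase} and~\ref{lem:random}, the conditional expected increase of $\bar\Phi$ over the phase is at most $\eta Bn\beta/T\le1/T$.

Stop at the end of the first phase with $\bar\Phi>2/\delta$, or of the last complete phase if there is none. The stopped value is nonnegative and has expectation at most $2$. By Markov's inequality, with probability at least $1-\delta$ we have $\Phi_i\le2n/\delta$ for all $i$ at the end of every complete phase. On this event, Lemma~\ref{lem:comparator} gives
\[
\Reg_T\le\frac{D+\log(2n/\delta)}\eta+1+B.
\]
Finally, $B\le1/\eta$, and $1/\eta$ is $\order(n^2L^4)$ with a shared seed and $\order((nL)^{19})$ with private coins.
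\end{proof}

\section{Conclusion}

In the expert problem, the minimax alternating regret is $\Theta(\log m)$ for two players and $\Theta(n\log m\log T)$ for $n\ge3$ players. Polylogarithmic regret remains possible without communication. Three questions are left open. Our bounds for OCO differ by a factor $\log T$. Our optimal algorithm uses a coordinator, and we do not know the optimal rate without one. We also do not know whether deterministic players who see only their own losses can achieve polylogarithmic regret in every consistent environment.

\appendix

\section{Omitted Details in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:comparator}]
By Jensen's inequality, $\Reg_{i,t}\le\sup_uR_i(u)$. In the expert problem the supremum is attained at a vertex $u$, and $\Phi_i\ge e^{\eta R_i(u)}/m$. For OCO we use the usual shrinking argument, as in~\cite{zhang,tao}. Fix $u\in\cX$. The set $(1-\frac1T)u+\frac1T\cX$ has $\pi$-measure $T^{-d}$. On this set every convex loss $f:\cX\to[0,1]$ is at most $f(u)+1/T$, so $R_i\ge R_i(u)-1$ there. Hence $\Phi_i\ge T^{-d}e^{\eta(R_i(u)-1)}$.
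\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
We omit the index $i$. The increment of $R$ in round $t$ is the function
\[
\zeta_t=\E_{p_t}[f_t]-f_t=-\E_q[h_t\widetilde f_t]-\widetilde f_t.
\]
It satisfies $|\zeta_t|\le1$ and $\int\zeta_t\,d\mu=-\ip{h_t}{f_t}$. Since $|h_t|\le1$,
\[
\int\zeta_t^2\,d\mu=\lambda\bigl(\E_q[h_t\widetilde f_t]\bigr)^2+\|f_t\|^2\le2\|f_t\|^2.
\]
Let $\zeta=\sum_t\zeta_t$. Then $|\eta\zeta|\le1$, and $\int\zeta^2d\mu\le2S^2$ by the triangle inequality in $L^2(\mu)$. We have $X=\int(e^{\eta\zeta}-1)\,d\mu$. The first claim follows from $e^z-1\le z+z^2$ for $|z|\le1$. The second follows from $|e^z-1|\le2|z|$ for $|z|\le1$ and Cauchy--Schwarz.
\end{proof}

\section{Omitted Details in Section~\ref{sec:uncoupled}}\label{app:random}

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Condition also on the environment's own randomness. By assumption, every loss in the phase has level at most $L$.

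\paragraph{States.}
A \emph{state} $u$ is the list of the moves made so far in the phase, each given by its round and its player. The state determines all current tilts $h_j$ and losses $f_j$, since by \eqref{eq:consistent} nothing changes between moves. The states form a tree whose root is the empty list. Let $k(u)$ be the window of the last move, with $k(u)=0$ at the root. Let $P(u)$ be the probability of reaching $u$, and let $w(u)$ be the expected number of rounds spent in $u$. We must bound
\[
\sum_uw(u)\sum_j\bigl(-\ip{h_j}{f_j}_j+\beta\|f_j\|_j^2\bigr).
\]
We omit the subscripts on norms below.

From a given state, a player can make the next move in at most one round, which lies in the window equal to its level. So a state has at most n children. Every turn has probability at most $1/(2n)$. Hence, with conditional probability at least $1/2$, there is no further move and the state lasts at least $B/2$ rounds. It follows that
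\begin{equation}\label{eq:weights}
P(u)B/4\le w(u)\le P(u)B.
\end{equation}

Let $u$ be a state other than the root, with $k=k(u)$. Its last mover $i$ still has the loss on which it moved. Define its gain by
\[
\Gamma(u)=\ip{h_i}{f_i}_i=r_k\|f_i\|\ge r_k\theta_k\ge\theta_k^2/2,
\qquad\text{and let}\qquad
\cG=\sum_{u\ne\mathrm{root}}w(u)\Gamma(u).
\]
Call a player \emph{loud} in $u$ if its level exceeds $k(u)$, and \emph{quiet} otherwise. The last mover is quiet.

\paragraph{Loud players.}
Let $j$ be loud in $u$ with level $l$. Let $uj$ be the child in which $j$ moves, and let $p_j\in\{p,p'\}$ be the probability of the corresponding turn. Given $u$, there is no earlier move with probability at least $1/2$, so $P(uj)\ge p_jP(u)/2$. By \eqref{eq:weights}, $w(u)\le8w(uj)/p_j$. Since $\|f_j\|\le2Kr_l$ and $\Gamma(uj)=r_l\|f_j\|$,
\[
-\ip{h_j}{f_j}_j+\beta\|f_j\|^2\le\Bigl(\frac{\|h_j\|}{r_l}+2\beta K\Bigr)\Gamma(uj).
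\]
If $j$ did not move in window $l-1$, then $\|h_j\|/r_l\le K^{-2}\le p/A$ in both versions of the algorithm. If it did, then $k(u)=l-1$ and another player moved after $j$ in that window. This can happen only with private coins. In that case $j$ is displaced when it moves from $u$ to $uj$, and $\|h_j\|/r_l\le K^{-1}=p_j/A$. Each state is the child $uj$ of at most one pair $(u,j)$. Therefore the loud players contribute at most
\begin{equation}\label{eq:loud}
\Bigl(\frac8A+\frac{16\beta K}p\Bigr)\cG.
\end{equation}

\paragraph{Quiet players.}
The terms $\beta\|f_j\|^2$ of the quiet players sum to at most $n\beta\theta_{k(u)+1}^2$. This is $n\beta/T$ at the root and at most $2n\beta K^2\Gamma(u)$ elsewhere. Their total contribution is at most
\begin{equation}\label{eq:quiet}
Bn\beta/T+2n\beta K^2\cG.
\end{equation}
The inner products of the last movers contribute $-\cG$. It remains to bound those of the other quiet players. They vanish at the root. In a state $u$ with last mover $i$ and $k=k(u)$, they contribute at most
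\[
J(u)=\theta_{k+1}\sum_{j\ne i}\|h_j\|.
\]

Call $u$ \emph{clean} if it has exactly one move in window $k$ and at most one in window $k-1$. With a shared seed every state other than the root is clean. In a clean state,
\[
\sum_{j\ne i}\|h_j\|\le r_{k-1}(1+\nu/K),
\]
where $\nu=n$ with private coins. With a shared seed we may take $\nu=2$, because each window has at most one move. Since
\[
r_{k-1}\theta_{k+1}=\frac{L+k-1}{L+k}\,r_k\theta_k\le\Bigl(1-\frac1{2L}\Bigr)\Gamma(u),
\]
we obtain
\begin{equation}\label{eq:clean}
\sum_{u\text{ clean}}w(u)J(u)\le\Bigl(1-\frac1{2L}+\frac\nu K\Bigr)\cG.
\end{equation}

\paragraph{Collisions.}
This step concerns private coins only. Put $Q=nA$, so that $np=Q/K^2$ and $np'=Q/K$. Call $u$ a \emph{collision} if it has at least two moves in window $k=k(u)$. Let
\[
C=\sum_{u\text{ collision}}w(u)\theta_{k(u)}^2,
\qquad
U=\sum_{v\ne\mathrm{root}}w(v)\theta_{k(v)}^2\le2\cG.
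\]
We charge each collision $u$ to an ancestor $v$ other than the root. By \eqref{eq:weights}, $w(u)$ is at most $4w(v)$ times the product of the turn probabilities of the moves from $v$ to $u$. Also, $v$ has at most $n^b$ descendants at distance $b$. There are three cases.
\begin{enumerate}
\item The last mover was not displaced. Let $v$ be the parent, so that $k(v)=k$. These states contribute at most $4npU=4QU/K^2$ to $C$.
\item The last mover was displaced and the previous mover was not. The last mover of window $k-1$ keeps its loss until that window ends, so it is not displaced in window $k$. Hence window $k-1$ has at least two moves. Deleting the last three moves of $u$ leaves a state $v$ with $k(v)\ge k-1\ge1$. These states contribute at most $4(np)(np')^2K^2U=4Q^3U/K^2$.
\item The last two movers were both displaced. By the same reasoning, window $k-1$ has at least three moves. Deleting the last four moves leaves a state $v$ with $k(v)\ge k-1\ge1$. These states contribute at most $4(np')^4K^2U=4Q^4U/K^2$.
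\end{enumerate}
Thus $C\le24Q^4\cG/K^2$.

A collision has $J(u)\le nK\theta_k^2$, so collisions contribute at most $nKC$. Any other state that is neither clean nor the root has one move in window $k$ and at least two in window $k-1$. It has $J(u)\le n\theta_k^2=nK^2\theta_{k-1}^2$, and its parent is a collision in window $k-1$. Such states contribute at most $nK^2\cdot4np'C=4nQKC$. Since $K=15Q^6$,
\begin{equation}\label{eq:unclean}
\sum_{u\ne\mathrm{root}\text{ not clean}}w(u)J(u)\le5nQKC\le\frac{120nQ^5}K\,\cG=\frac{\cG}{10L}.
\end{equation}

\paragraph{Summing up.}
Adding \eqref{eq:loud}, \eqref{eq:quiet}, \eqref{eq:clean}, \eqref{eq:unclean} and the term $-\cG$ bounds the expectation in the lemma by
\[
\frac{Bn\beta}T+\Bigl(-\frac1{2L}+\frac8A+\frac{16\beta K}p+2n\beta K^2+\frac\nu K+\frac1{10L}\Bigr)\cG.
\]
For both choices of parameters, each of the five positive terms in the parentheses is at most $1/(10L)$. The coefficient of $\cG$ is therefore nonpositive, which proves the lemma.
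\end{proof}

\end{document}
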